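# Nearly Tight Worst-Case Query Bounds for Learning Maximin Strategies in Simulation-Based Games with Lipschitz Gaussian Priors

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the number of simulator queries needed to learn an $\epsilon$-maximin strategy in a zero-sum game on $[0,1]^d\times[0,1]^d$ whose utility is drawn from a Gaussian process. Marchesi, Trovò, and Gatti solve such games on a grid, assuming only sub-Gaussian tails for the suprema of the partial derivatives of the utility. We determine the worst-case cost over stationary kernels satisfying this assumption, for fixed dimension and confidence and up to logarithmic factors. Let $\lambda\ge 0$ be the noise variance. First, for every small $\epsilon$, some kernel forces $(1+\lambda/\epsilon^2)\epsilon^{-2d}$ queries, which is the cost of estimating the whole grid. Second, for every fixed kernel whose spectral density is bounded away from zero near the origin, $(1+\lambda/\epsilon^2)\epsilon^{-d}$ queries suffice. Third, we build a single kernel of this kind that forces as many queries along a sequence of accuracies tending to zero. We also give matching bounds between the two regimes.

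## 1 Introduction

In a *simulation-based game* (SBG), utilities are available only through a noisy and expensive simulator [2]. A learner queries the simulator for some time and then commits to a strategy. The main measure of its performance is the number of queries it uses.

Marchesi, Trovò, and Gatti [1] study this problem for maximin strategies in zero-sum games with infinite strategy spaces. They model the utility as a Gaussian process (GP) with a tail bound on its first derivatives. They then replace the game by a grid with roughly $1/\epsilon$ points per coordinate and apply methods from best arm identification. Their query bounds depend on the utility gaps in the resulting finite game. Estimating every grid entry gives the gap-free bound $\tilde O((1+\lambda/\epsilon^2)\epsilon^{-2d})$.

How much of this cost is necessary? Lower bounds for Lipschitz functions do not settle the question. They hide a peak in a flat landscape, whereas a Gaussian prior may almost never generate such a landscape. Nor does it help to know that the best responses to a *typical* strategy are well localized. A maximin strategy is not typical, and the first player may well prefer one that leaves the opponent indifferent.

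### 1.1 Original Contributions

We consider stationary kernels that satisfy the assumption of [1] and have spectral density at least $\rho$ on a fixed cube around the origin. For fixed dimension and confidence, and for all $\rho\ge0$ below a constant, we prove that the worst-case number of queries is, up to logarithmic factors,

$$
\mathcal T(\epsilon,\rho):=\Big(1+\frac{\lambda}{\epsilon^2}\Big)\big(\epsilon\,\max\{\epsilon,\sqrt\rho\}\big)^{-d}.
$$

The results have three consequences.

- **The assumption of [1] alone allows no polynomial improvement on the grid.** This is the case $\rho=0$ of Theorem 2, in which the hard kernel depends on $\epsilon$.
- **Any fixed $\rho>0$ halves the dimension in the exponent** (Theorem 5). The algorithm does not need to know the kernel.
- **The halved exponent is optimal even if the kernel is fixed before $\epsilon$.** For each confidence level, one kernel attains it along a sequence of accuracies (Theorem 3).

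In the one-dimensional noisy setting on which [1] focuses, the exponent of $1/\epsilon$ thus drops from $4$ to $3$, and in the worst case no further. Complete proofs are in Appendices A, B, and C.

## 2 Related Works

Maximin identification in finite games was studied by Garivier, Kaufmann, and Koolen [3], by Kaufmann and Koolen [4], and recently by Li, Nguyen, and Jun [5]. These works treat the utilities as fixed unknowns. Knuth and Moore [6] analyze pruning in random game trees with exact observations. Our finite instances are also random, but they have unequal means and noisy observations.

The derivative assumption comes from Srinivas et al. [7]. The closest lower bound we know is due to Grünewälder et al. [8]. For a single agent with exact observations, they show that grid search is nearly optimal in the worst case over GPs with Hölder covariances. The case $\rho=0$ of Theorem 2 is a counterpart for noisy games with stationary kernels. Scarlett [9] and Iwazaki [10] obtain faster single-agent rates for smoother priors, using quadratic behavior at the maximizer. Our upper bound assumes no second derivatives.

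Bogunovic et al. [11] bound the cost of max-min optimization through the information gain of the kernel. Their lower bounds, like the general one of Ma and Scarlett [12], concern the worst function in a ball of the reproducing kernel Hilbert space. They do not apply to a sample from the prior.

We borrow several ideas. Our algorithm is a max-min version of zooming [13, 14], where it is known that quadratic growth halves the effective dimension of a Lipschitz function. Superposing hard instances at different scales also appears in [13]. Random linear perturbations are standard in smoothed analysis [15], and they generically give quadratic growth for a single agent by Alexandrov's theorem. Section 6 shows that this fails in games. We replace it with a volume inequality, whose proof adapts the classical passage from oscillatory integrals to sublevel sets [16].

## 3 Preliminaries

Let $\mathcal X=\mathcal Y=[0,1]^d$ and $\Pi=\mathcal X\times\mathcal Y$, and write $z=(x,y)$ for a strategy profile. For a continuous utility $u$, let

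$$
f_u(x):=\min_y u(x,y),\qquad v_u:=\max_x f_u(x).
$$

A strategy $x$ is *$\Delta$-maximin* if $f_u(x)\ge v_u-\Delta$. The profiles that are nearly optimal for both players form the set

$$
S_\Delta(u):=\{(x,y): f_u(x)\ge v_u-\Delta,\ \ u(x,y)\le f_u(x)+\Delta\}.
$$

If $\|u-u'\|_\infty\le\eta$, then a $\Delta$-maximin strategy for $u$ is $(\Delta+2\eta)$-maximin for $u'$, and

$$
S_\Delta(u)\subseteq S_{\Delta+2\eta}(u'). \tag{1}
$$

### 3.1 Simulation-Based Games

A query at $z$ returns $u(z)$ plus independent $\mathcal N(0,\lambda)$ noise. Algorithms may be adaptive and randomized. An algorithm is *$\delta$-PAC* if it returns an $\epsilon$-maximin strategy with probability at least $1-\delta$. As in the results of [1] for infinite games, this probability includes the draw of $u\sim\mathrm{GP}(0,k)$. We write $T_k(\epsilon,\delta)$ for the infimum of the expected number of queries over $\delta$-PAC algorithms that know $k$.

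### 3.2 Gaussian Processes

Fix $d\ge1$, $a\ge2$, $b>0$, and $\omega\in(0,1]$.

**Assumption 1** ([1, 7]). The utility is continuously differentiable and, for every coordinate $i$ and every $L>0$,
$$\mathbb P\Big(\sup_\Pi|\partial_i u|>L\Big)\le ae^{-L^2/b^2}.$$

For $\rho\in[0,1]$, let $\mathcal K_\rho$ be the set of continuous stationary kernels on $\mathbb R^{2d}$ such that:

- the variance is at most one and Assumption 1 holds;
- the spectral measure dominates $\rho$ times Lebesgue measure on $[-\omega,\omega]^{2d}$.

The spectral condition is vacuous for $\rho=0$. It holds with some $\omega,\rho>0$ for every integrable kernel with positive integral, including the squared exponential and Matérn kernels.

The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ hide constants depending on $d,a,b,\omega$, and powers of $\log(1/(\epsilon\delta))$. In lower bounds the constants may also depend on $\delta$. They never depend on $\lambda$ or $\rho$.

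We use the Borell–TIS inequality [17]: a bounded centered Gaussian process $Z$ with variance at most $\sigma^2$ satisfies $\mathbb P(\|Z\|_\infty>m+t)\le e^{-t^2/(2\sigma^2)}$, where $m=\mathbb E\|Z\|_\infty$. We may take $\sigma^2\le\pi m^2/2$. Treating $L\ge2m$ and $L<2m$ separately then gives $\mathbb P(\|Z\|_\infty>L)\le2e^{-L^2/(4\pi m^2)}$. Thus, a continuously differentiable GP satisfies Assumption 1 whenever

$$
\mathbb E\|\partial_i u\|_\infty\le b/4\quad\text{for all } i. \tag{2}
$$

## 4 Lower Bounds for Finite Strategy Spaces

We start from matrix games with independent Gaussian entries, which we later embed in infinite games.

**Theorem 1.** *Let $\ell\to\infty$ and $\gamma:=\ell^{-4}$. Let $M=\mu+\xi$ have at most $e^{d\ell}$ rows and at most $e^{d\ell}$ columns, where $\mu$ is known and $\xi$ has independent standard Gaussian entries. A query returns an entry plus independent $\mathcal N(0,\sigma^2)$ noise. The following hold uniformly in $\mu$ and $\sigma\ge0$.*

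*(a) With probability $1-o(1)$, the minimum of the maximin row exceeds every other row minimum by more than $\gamma$, and it lies more than $\gamma$ below every other entry of its row.*

*(b) Suppose that the rows and the columns are split into groups of size $N\ge\ell^2$, and that $\mu$ varies by at most $\gamma$ on each product of a row group and a column group. Then an algorithm making at most $(1+\sigma^2)N^2\ell^{-14}$ queries returns a $\gamma$-maximin row with probability $o(1)$.*

Intuitively, a row is bad because of a few low entries. Finding them requires about $N$ accurate estimates, and about $N$ rows must be examined before a good one appears.

## 5 Lower Bounds for Infinite Strategy Spaces

Our hard utilities are built by adding a fine random layer to a game with a well-behaved solution.

**Definition 1.** Let $\kappa\ge1$. A function $g\in C^2(\Pi)$ is *$\kappa$-localized* if $\|\nabla^2g\|\le\kappa$ on $\Pi$ and there is a point $z^0=(x^0,y^0)$, at distance at least $1/\kappa$ from the boundary, such that $\nabla g(z^0)=0$ and, for all $(x,y)$,

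$$
f_g(x)\le v_g-\frac{|x-x^0|^2}{\kappa},\qquad g(x,y)\ge v_g+\frac{|y-y^0|^2}{\kappa}-\kappa|x-x^0|^2. \tag{3}
$$

It is *localized* if this holds for some $\kappa$, and hence for all larger ones.

Fix a centered stationary Gaussian field $w$ on $\mathbb R^{2d}$ with unit variance, whose covariance $k_w$ is infinitely differentiable and supported in $(-\frac12,\frac12)^{2d}$. The autocorrelation of a smooth bump gives such a covariance. For small $r>0$, set

$$
\ell:=\log(1/r),\qquad B:=r\ell^{-2},\qquad A:=r\ell^{-10},\qquad \epsilon_r:=r\ell^{-15}.
$$

With independent standard Gaussians $\alpha_i,\alpha_i'$, define the *layer*

$$
h_r(z):=B\sum_{i=1}^{2d}\Big(\alpha_i\cos\frac{2\pi z_i}{r}+\alpha_i'\sin\frac{2\pi z_i}{r}\Big)+A\,w(z/r).
$$

This is a stationary GP. We call its first term the *carrier*. The carrier pushes the first player to its crests and the second player to its troughs. These points form a lattice on which the values of $w$ are independent.

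**Proposition 1.** *Fix $\kappa$ and let $r\to0$. Uniformly over $\kappa$-localized $g$, $\tau\in[r,1]$, and $\lambda\ge0$, the game $u=\tau g+h_r$ has the following properties.*

*(a) It is localized with probability $1-o(1)$.*

*(b) An algorithm that knows $g$ and makes at most*
$$T_r(\tau):=(1+\lambda/\epsilon_r^2)(\tau\epsilon_r)^{-d}\ell^{-43d-25}$$
*queries returns a $3\epsilon_r$-maximin strategy with probability $o(1)$.*

Part (b) makes the game hard at one accuracy. Part (a) shows that the new game can host another, much finer, layer. One layer gives our first lower bound, and infinitely many give the second.

**Theorem 2.** *For every $\delta\in(0,1)$ there is $\rho_0>0$ such that, for all sufficiently small $\epsilon$, all $\rho\in[0,\rho_0]$, and all $\lambda\ge0$,*
$$\sup_{k\in\mathcal K_\rho}T_k(\epsilon,\delta)=\tilde\Omega(\mathcal T(\epsilon,\rho)).$$

**Theorem 3.** *For every $\delta\in(0,1)$ there are $\rho_0>0$, a kernel $k\in\mathcal K_{\rho_0}$, and a sequence $\epsilon_j\to0$ such that, for all $\lambda\ge0$,*
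$$T_k(\epsilon_j,\delta)=\tilde\Omega\big((1+\lambda/\epsilon_j^2)\,\epsilon_j^{-d}\big).$$

## 6 A Matching Algorithm

A positive spectral density near the origin implies that the utility contains, approximately, an independent random linear term. Such a term need not localize the best responses. For instance, let

$$u(x,y)=\zeta_X\cdot x+(\zeta_Y-x)\cdot(y-\tfrac12\mathbf 1),$$

with $\|\zeta_X\|_\infty<\frac12$ and $\zeta_Y\in(0,1)^d$. The maximin strategy is $x=\zeta_Y$, and *every* $y$ is a best response to it. However, the set of $\Delta$-maximin strategies then has volume of order only $\Delta^d$. The next result shows that such compensation occurs, on average, in every game.

**Theorem 4.** *There is a constant $C_d$ such that, for every continuous $g:\Pi\to\mathbb R$ and every $\Delta>0$, the games $g_\zeta(z):=g(z)+\zeta\cdot z$ satisfy*
$$\int_{\mathbb R^{2d}}\operatorname{vol}\big(S_\Delta(g_\zeta)\big)^2\,d\zeta\le C_d\,\Delta^{2d}.$$

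Algorithm 1 exploits this bound by refining only the cells that may contain a maximin profile. It uses the parameters

$$
\delta':=\delta\epsilon^{2d},\qquad L:=\max\{1,\,2db\sqrt{\log(4da/\delta')}\},\qquad \Delta_j:=L2^{-j}.
$$

Let $j^*$ be the first index with $2\Delta_{j^*}\le\epsilon$, and let $n_j:=\max\{1,\lceil8\lambda\Delta_j^{-2}\log(8\cdot4^{dj^*}/\delta')\rceil\}$.

**Algorithm 1 (M-Zoom).** Start with the single active cell $\mathcal X\times\mathcal Y$. For $j=0,\dots,j^*$:

1. Query the center of each active cell $I\times J$ exactly $n_j$ times, and let $\hat u(I,J)$ be the average.
2. Compute $\hat f(I):=\min_J\hat u(I,J)$ and $\hat v:=\max_I\hat f(I)$ over the active cells.
3. If $j=j^*$, return the center of a cube $I$ maximizing $\hat f$.
4. Keep the cells with $\hat f(I)\ge\hat v-2\Delta_j$ and $\hat u(I,J)\le\hat f(I)+2\Delta_j$. Their $4^d$ closed dyadic subcells are the next active cells.

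**Theorem 5.** *For $\epsilon,\delta\in(0,\frac12]$, $\rho\in[0,1]$, and $k\in\mathcal K_\rho$, M-Zoom is $\delta$-PAC, and its number of queries $T$ satisfies*
$$(\mathbb E\,T^2)^{1/2}=\tilde O(\mathcal T(\epsilon,\rho)).$$

This covers the fixed-confidence setting. For a fixed budget, run M-Zoom with parameter $\delta/2$ and stop it after $\tilde O(\mathcal T(\epsilon,\rho)/\sqrt\delta)$ queries. By Markov's inequality applied to $T^2$, the result is $\delta$-PAC. Theorems 2, 3, and 5 therefore give the following.

**Corollary 1.** *Fix $\delta\in(0,1)$ and let $\rho_0$ be as in Theorem 2. For $\rho\in[0,\rho_0]$ and small $\epsilon$,*
$$\sup_{k\in\mathcal K_\rho}T_k(\epsilon,\delta)=\tilde\Theta(\mathcal T(\epsilon,\rho)),$$
*and the same holds for the smallest sufficient fixed budget. Moreover,*
$$
\max_{\rho>0,\ k\in\mathcal K_\rho}\ \limsup_{\epsilon\to0}\frac{\log T_k(\epsilon,\delta)}{\log(1/\epsilon)}=\begin{cases}d+2&\text{if }\lambda>0,\\ d&\text{if }\lambda=0.\end{cases}
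$$

## 7 Discussion and Future Works

We determined, up to logarithmic factors, the worst-case cost of learning maximin strategies over stationary priors that satisfy the assumption of [1]. The hard kernels are built for this purpose, and particular smooth kernels may be much easier. The bound in Theorem 3 holds along a sparse sequence of accuracies.

Two questions remain. The first is whether a single stationary kernel with no spectral lower bound can exceed the exponent in Corollary 1. The second concerns games with more than two alternating moves. The proof of Theorem 4 handles one move at a time, but our lower bound uses the two-move structure.

## A Omitted Proofs for Finite Strategy Spaces

Let $\varphi$ and $\Phi$ be the standard Gaussian density and distribution function, and let $H(s):=-\log(1-\Phi(s))$. The minimum $m_p$ of row $p$ satisfies

$$
F_p(t):=\mathbb P(m_p\ge t)=e^{-G_p(t)},\qquad G_p(t):=\sum_qH(t-\mu_{pq}).
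$$

**Lemma 1.** *If $G_p(t)\le3d\ell$, then $G_p(t+5\gamma)-G_p(t)=O(\ell^{-2})$.*

*Proof.* We use the Mills ratio bound $\varphi(s)\le(s+1)(1-\Phi(s))$ for $s\ge0$.

- For $s\ge0$, we have $H'(s)\le s+1\le3H(s)$, since $H(s)\ge\log2+s^2/2$.
- For $-\ell\le s<0$, we have $H'(s)\le2\varphi(s)\le2(\ell+1)\Phi(s)\le3\ell H(s)$.
- For $s<-\ell$, we have $H'(s)\le e^{-\ell^2/2}$.

Summing over at most $e^{d\ell}$ columns gives $G_p'\le3\ell(G_p+1)$ for large $\ell$. Hence the increment is at most $(e^{15\ell\gamma}-1)(3d\ell+1)=O(\ell^{-2})$. ∎

**Proof of Theorem 1(a).** By Lemma 1, for every $t$,
$$F_p(t)-F_p(t+\gamma)\le O(\ell^{-2})F_p(t)+e^{-3d\ell}.$$
Apply this with $t=\max_{p'\ne p}m_{p'}$, which is independent of $m_p$. Take expectations and sum over $p$. Since the probabilities that each row is best add up to one, the best row wins by at most $\gamma$ with probability $O(\ell^{-2})$.

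Next, each $F_p(m_p)$ is uniform on $[0,1]$. Thus, with probability at least $1-e^{-2d\ell}$, all rows satisfy $G_p(m_p)\le3d\ell$. Condition on all row minima and their positions, which determine the best row $p$. Its other entries are independent, each conditioned to exceed $m_p$. The probability that one of them is at most $m_p+\gamma$ is bounded by $G_p(m_p+\gamma)-G_p(m_p)=O(\ell^{-2})$. ∎

**Proof of Theorem 1(b).** *Removing the noise.* Let $K:=\lfloor\sigma^2\ell^{-10}\rfloor$. Give the algorithm the first $K$ noisy observations of every entry for free. When it queries an entry for the $(K+1)$-th time, reveal that entry exactly. This can only help, since later observations can be simulated. As $K+1\ge(1+\sigma^2)\ell^{-10}/2$, at most $2N^2\ell^{-4}$ entries are revealed.

Let $\vartheta:=K/(K+\sigma^2)\le\ell^{-10}$, with $\vartheta:=0$ if $K=0$. Gaussian conditioning gives
$$\xi=\sqrt\vartheta\,\xi'+\sqrt{1-\vartheta}\,\xi''.$$
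Here $\xi'$ and $\xi''$ are standard Gaussian matrices, the first term is determined by the free observations, and $\xi''$ is independent of them. Revealing an entry of $\xi$ is thus equivalent to revealing that entry of $\xi''$.

Let $\bar\mu$ be constant on each product of groups and within $\gamma$ of $\mu$, and set $M'':=\bar\mu+\xi''$. With probability $1-o(1)$, all entries of $\xi'$ and $\xi''$ have magnitude at most $\ell/2$. In that case $\|M-M''\|_\infty\le2\gamma$, so a $\gamma$-maximin row of $M$ is $5\gamma$-maximin in $M''$. From now on, $m_p$, $F_p$, and $G_p$ refer to $M''$.

*Good rows are rare.* Choose $t_0$ with $\sum_pF_p(t_0)=\ell$, which is possible because there are more than $\ell$ rows. With probability at least $1-e^{-\ell}$, some row has $m_p\ge t_0$. It therefore suffices to bound the probability of returning a *good* row, that is, one with $m_p\ge t_1:=t_0-5\gamma$.

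With probability at least $1-e^{-2d\ell}$, no row with $G_p(t_1)>3d\ell$ is good. For every other row, Lemma 1 and the group structure give

$$
F_p(t_1)\le2F_p(t_0)\le\frac{2\ell}{N},\qquad H(t_1-\bar\mu_{pq})\le\frac{3d\ell}{N}\quad\text{for all }q. \tag{4}
$$

*Good rows are hard to recognize.* Call a row *examined* once $N_0:=\lfloor N/\ell^2\rfloor$ of its entries have been revealed. After the algorithm stops, reveal further entries until the returned row is examined. At most $2N^2\ell^{-4}/N_0+1\le4N\ell^{-2}+1$ rows are examined in total.

At the moment when a row satisfying (4) becomes examined, its unrevealed entries still have their original independent laws. Its conditional probability of being good is then at most
$$F_p(t_1)\,e^{3d\ell N_0/N}\le4\ell/N.$$
Summing over rows, the probability that some such row is both examined and good is at most $(4N\ell^{-2}+1)\cdot4\ell/N\le20/\ell$. ∎

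## B Omitted Proofs for Infinite Strategy Spaces

**Lemma 2.** *Let $g\in C^2(\Pi)$. Suppose that $S_0(g)$ is contained in a product $U\subset(0,1)^{2d}$ of two open balls, and that $\nabla^2_{xx}g\prec0\prec\nabla^2_{yy}g$ on $U$. Then $g$ is localized.*

*Proof.* Let $(x,y)\in S_0(g)$. All best responses to $x$ lie in a ball where $g(x,\cdot)$ is strictly convex, so $y$ is the only one. By Danskin's theorem, uniqueness of the minimizer makes $f_g$ differentiable at $x$, with gradient $\nabla_xg(x,y)$. Both optima are interior, so $\nabla g(x,y)=0$. A strictly concave-convex function has at most one critical point in $U$. Hence $S_0(g)$ is a single point $z^0$.

Near $z^0$, Taylor's theorem gives constants $c,C>0$ with
$$f_g(x)\le g(x,y^0)\le v_g-c|x-x^0|^2,\qquad g(x,y)\ge v_g+c|y-y^0|^2-C|x-x^0|^2.$$
If $x$ is close to $x^0$ and $y$ is bounded away from $y^0$, then $g(x,y)-v_g$ is bounded below by a positive constant, by compactness. If $x$ is bounded away from $x^0$, the same is true of $v_g-f_g(x)$, and $g$ is bounded. Thus (3) holds for large $\kappa$. ∎

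Borell–TIS and a union bound over unit cubes show that $w$ and its derivatives up to order two have expected supremum $O(\sqrt\ell)$ on $[0,1/r]^{2d}$. In particular,

$$
\mathbb E\|h_r\|_\infty=O(r),\qquad \mathbb E\|\partial_ih_r\|_\infty=O(\ell^{-2}). \tag{5}
$$

**Proof of Proposition 1.** Implicit constants depend only on $d$, $\kappa$, and $k_w$. Let $R_i:=(\alpha_i^2+\alpha_i'^2)^{1/2}$. Let $\mathcal E$ be the event that

- $\min_iR_i\ge1/\ell$ and $\sum_iR_i\le\ell/2$;
- $|w|$, $|\nabla w|$, and $\|\nabla^2w\|$ are at most $\ell$ on $[0,1/r]^{2d}$.

It has probability $1-o(1)$, and it implies $\|h_r\|_\infty\le r/\ell$.

Condition on the carrier. The maximizers $p$ of its $x$-part and the minimizers $q$ of its $y$-part form two translates of $r\mathbb Z^d$. The *cell* of a lattice point is the cube of side $r$ centered at it. A *block* is a cube made of $n^d$ cells, where
$$n:=\lfloor(\tau r)^{-1/2}\ell^{-14}\rfloor.$$
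Write the carrier as $c_0-C_X(x)+C_Y(y)$, where $C_X$ and $C_Y$ vanish on the respective lattices. Recall that $1-\cos2\pi t\ge8t^2$ for $|t|\le\frac12$. So, on $\mathcal E$, for $x$ in the cell of $p$ and $y$ in the cell of $q$,

$$
C_X(x)\ge\frac{8B|x-p|^2}{\ell r^2},\qquad C_Y(y)\ge\frac{8B|y-q|^2}{\ell r^2}. \tag{6}
$$

*Step 1: restriction to a small box.* Let $\eta:=r/(\tau\ell)\le1/\ell$. On $\mathcal E$ we have $\|u/\tau-g\|_\infty\le\eta$. A $3\epsilon_r$-maximin strategy $x$ for $u$ is then $3\eta$-maximin for $g$. By (3), it satisfies $|x-x^0|^2\le3\kappa\eta$. Blocks have side $nr\le\sqrt\eta$, so this ball lies in a cube $Q_X$ of diameter $O(\sqrt\eta)$ that is tiled by blocks.

For $x\in Q_X$, a best response $y$ in $u$ satisfies $g(x,y)\le v_g+2\eta$. By (3), it lies within $O(\sqrt\eta)$ of $y^0$. Cover that ball by a cube $Q_Y$ of diameter $O(\sqrt\eta)$, again tiled by blocks.

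The box $Q:=Q_X\times Q_Y$ can be chosen without reference to $w$, and it lies inside $\Pi$ for small $r$. Since $\nabla g(z^0)=0$,

$$
|\nabla(\tau g)|=O(\tau\sqrt\eta)=O(\sqrt{\tau r/\ell})\quad\text{on }Q. \tag{7}
$$

*Step 2: the embedded matrix.* For lattice points $(p,q)\in Q$, let
$$\xi_{pq}:=w((p,q)/r),\qquad M_{pq}:=\tau g(p,q)+A\xi_{pq}.$$
The $\xi_{pq}$ are independent standard Gaussians, by the support condition on $k_w$. There are at most $r^{-d}=e^{d\ell}$ rows, and the same bound holds for columns. By (7), the mean of $M/A$ varies on a product of blocks by at most
$$O\big(\sqrt{\tau r/\ell}\cdot nr/A\big)=O(\ell^{-9/2})\le\gamma.$$
Theorem 1 therefore applies to $M/A$ with $N=n^d\ge\ell^2$. Note that $\gamma A=\ell\epsilon_r$.

*Step 3: comparison with the matrix.* On $\mathcal E$, the function $\tau g+Aw(\cdot/r)$ has gradient at most $2A\ell/r$ on $Q$. Since $A^2\ell^3/B=\epsilon_r$, the AM–GM inequality and (6) give
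$$\frac{2A\ell|x-p|}{r}\le\frac{C_X(x)}2+\frac{\epsilon_r}4,$$
and likewise for $y$. Subtract the constant $c_0$ from $u$. For $(x,y)\in Q$ in the cells of $p$ and $q$, we obtain

$$
M_{pq}-\tfrac32C_X(x)+\tfrac12C_Y(y)-\tfrac{\epsilon_r}2\ \le\ u(x,y)\ \le\ M_{pq}-\tfrac12C_X(x)+\tfrac32C_Y(y)+\tfrac{\epsilon_r}2. \tag{8}
$$

Let $m_p:=\min_qM_{pq}$ and $m^*:=\max_pm_p$. By Step 1 and (8),
$$f_u(x)\le m_p-\tfrac12C_X(x)+\tfrac{\epsilon_r}2,\qquad f_u(p)\ge m_p-\tfrac{\epsilon_r}2.$$
Hence $|v_u-m^*|\le\epsilon_r/2$. Moreover, for $\Delta\le3\epsilon_r$, every $\Delta$-maximin strategy $x$ lies in the cell of a row $p$ with

$$
m^*-m_p+\tfrac12C_X(x)\le\Delta+\epsilon_r. \tag{9}
$$

*Step 4: proof of (a).* Assume $\mathcal E$ and the event in Theorem 1(a). Let $(p^*,q^*)$ be the maximin profile of $M$, and take any $(x,y)\in S_0(u)$. By (9), $x$ lies in the cell of $p^*$ and $C_X(x)\le2\epsilon_r$. The left inequality in (8) then yields
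$$M_{p^*q}-m^*+\tfrac12C_Y(y)\le4\epsilon_r.$$
Hence $q=q^*$ and $C_Y(y)\le8\epsilon_r$. By (6), both $|x-p^*|$ and $|y-q^*|$ are at most $r\ell^{-6}$.

Let $U$ be the product of the open balls of radius $r/8$ around $p^*$ and $q^*$. On $U$, the Hessian of the carrier is diagonal. Its $x$-entries are at most $-1/(r\ell^3)$ and its $y$-entries are at least $1/(r\ell^3)$. The rest of $u$ has Hessian norm at most $\kappa+1/(r\ell^9)$. Thus Lemma 2 applies for small $r$.

*Step 5: proof of (b).* The field
$$w^\perp(z):=w(z)-\sum_{p,q}k_w\big(z-(p,q)/r\big)\,\xi_{pq}$$
is independent of $\xi$, so a matrix algorithm can sample it by itself. At each point, at most one term of the sum is nonzero. A query to $u$ is therefore a known quantity plus $Ac\,\xi_{pq}+\mathcal N(0,\lambda)$, for one entry $(p,q)$ and a known $c\in[-1,1]$. It can be simulated with one matrix query of noise variance $\sigma^2=\lambda/A^2$: rescale the answer and add independent noise of variance $\lambda(1-c^2)$.

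On $\mathcal E$, by (9), a $3\epsilon_r$-maximin strategy identifies a $\gamma$-maximin row of $M/A$. Finally,
$$1+\lambda/A^2\ge\ell^{-10}(1+\lambda/\epsilon_r^2),\qquad N^2\ge4^{-d}(\tau\epsilon_r)^{-d}\ell^{-43d}.$$
So $T_r(\tau)\le(1+\sigma^2)N^2\ell^{-14}$ for small $r$, and Theorem 1(b) concludes the proof. ∎

**The base game.** Set $\theta:=(1-\delta)/7$. Let
$$g_0(z):=\sum_{i=1}^{2d}(\alpha_i\cos2\pi z_i+\alpha_i'\sin2\pi z_i),$$
with fresh Gaussian coefficients. Let $g_1$ be an independent GP with kernel $e^{-|z-z'|^2/2}$.

Almost surely, $S_0(g_0)$ is a single interior point, and $g_0$ satisfies the hypotheses of Lemma 2 on a small neighborhood of it. By (1), these hypotheses persist under sufficiently small $C^2$ perturbations. Hence there is a constant $c>0$ such that $g_*:=g_0+cg_1$ is localized with probability at least $1-\theta$.

The spectral measure of $g_*$ dominates $c_*$ times Lebesgue measure on $[-1,1]^{2d}$, for some $c_*>0$. Choose $\tau_0\in(0,1]$ such that $\tau_0g_*$ has variance at most $\frac12$ and $\mathbb E\|\partial_i(\tau_0g_*)\|_\infty\le b/8$ for all $i$. Set $\rho_0:=c_*\tau_0^2$.

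**Proof of Theorem 2.** Fix $\kappa$ such that $g_*$ is $\kappa$-localized with probability at least $1-2\theta$. Given a small $\epsilon$, choose $r$ with $\epsilon_r=\epsilon$, and let $\tau:=\max\{r,\sqrt{\rho/c_*}\}\le\tau_0$. Let $u:=\tau g_*+h_r$, with independent summands. By (2) and (5), its kernel belongs to $\mathcal K_\rho$.

Consider an algorithm with at most $\theta T_r(\tau)$ expected queries. It exceeds $T_r(\tau)$ queries with probability at most $\theta$. Truncate it at that point, condition on $g_*$, and apply Proposition 1(b). Its success probability is at most $3\theta+o(1)<1-\delta$. Since $\theta T_r(\tau)=\tilde\Omega(\mathcal T(\epsilon,\rho))$, the claim follows. ∎

**Proof of Theorem 3.** Let $u_0:=\tau_0g_*$ and $u_j:=u_{j-1}+h_{r_j}$, with independent layers and with deterministic scales $r_j\downarrow0$ chosen as follows.

First pick $\kappa_j$ such that $u_{j-1}$ is localized but not $\kappa_j$-localized with probability at most $\theta2^{-j}$. Then, using (5), take $r_j$ so small that:

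- both $o(1)$ terms in Proposition 1, for $\kappa=\kappa_j$, are at most $\theta2^{-j}$;
- $h_{r_j}$ has variance at most $2^{-j-1}$, and $\mathbb E\|\partial_ih_{r_j}\|_\infty\le2^{-j}b/8$ for all $i$;
- $\mathbb E\|h_{r_j}\|_\infty\le\theta2^{-j}\epsilon_{r_{j'}}$ for all $j'<j$.

The sequence $u_j$ converges almost surely in $C^1(\Pi)$ to a stationary GP $u$. Spectral measures of independent summands add, so (2) shows that the kernel of $u$ belongs to $\mathcal K_{\rho_0}$. By Proposition 1(a) with $\tau=1$ and induction, $u_{j-1}$ is $\kappa_j$-localized with probability at least $1-3\theta$ for every $j$.

Let $\epsilon_j:=\epsilon_{r_j}$. By Markov's inequality, $\|u-u_j\|_\infty\le\epsilon_j$ with probability at least $1-\theta$. On that event, an $\epsilon_j$-maximin strategy for $u$ is $3\epsilon_j$-maximin for $u_j$. Moreover, an algorithm querying $u_j$ can simulate queries to $u$ by sampling the independent field $u-u_j$.

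Consider an algorithm for $u$ with at most $\theta T_{r_j}(1)$ expected queries. Truncate it at $T_{r_j}(1)$ queries, condition on $u_{j-1}$, and apply Proposition 1(b). Its success probability is at most $6\theta<1-\delta$. Thus $T_k(\epsilon_j,\delta)\ge\theta T_{r_j}(1)$. The construction does not depend on $\lambda$, because Proposition 1 is uniform in $\lambda$. ∎

## C Omitted Proofs for the Matching Algorithm

The first lemma concerns one player. Its arbitrary weight $c$ is what lets us apply it to two players in succession.

**Lemma 3.** *Let $\phi$ be continuous on $[0,1]^d$, let $\Delta>0$, and let $R(\zeta)$ be the set of points within $\Delta$ of minimizing $\phi(y)+\zeta\cdot y$. For every nonnegative $c\in L^2([0,1]^d)$,*
$$
\int_{\mathbb R^d}\Big(\int_{R(\zeta)}c(y)\,dy\Big)^2d\zeta\le C\Delta^d\|c\|_2^2,
$$
*where $C$ depends only on $d$.*

*Proof.* Let $\phi_*(\zeta):=\min_y(\phi(y)+\zeta\cdot y)$ and $\Gamma(y,\zeta):=\phi(y)+\zeta\cdot y-\phi_*(\zeta)\ge0$. Fix a smooth function $\beta\ge0$, supported in $(-1,2)$ and equal to one on $[0,1]$. Set

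$$
m(s):=\sum_{j=0}^d(-1)^j\binom dj\beta(s+2j).
$$

On $[0,\infty)$ we have $m=\beta\ge\mathbf 1_{[0,1]}$. Writing $m(s)=\int\hat m(t)e^{\mathrm ist}dt$, we have $\hat m(t)=(1-e^{2\mathrm it})^d\hat\beta(t)$. This vanishes to order $d$ at zero and decays rapidly, so $\int|\hat m(t)||t|^{-d/2}dt<\infty$.

Since $\Gamma\ge0$,

$$
\int_{R(\zeta)}c\ \le\int m(\Gamma/\Delta)\,c\,dy=\int\hat m(t)\,e^{-\mathrm it\phi_*(\zeta)/\Delta}\left[\int e^{\mathrm it\zeta\cdot y/\Delta}\,e^{\mathrm it\phi(y)/\Delta}c(y)\,dy\right]dt.
$$

By Plancherel's theorem, the bracket has norm $(2\pi\Delta/|t|)^{d/2}\|c\|_2$ in $L^2(d\zeta)$. Minkowski's integral inequality concludes the proof. ∎

**Proof of Theorem 4.** Write $\zeta=(\zeta_X,\zeta_Y)$. Let $c(x,\zeta_Y)$ be the volume of the responses to $x$ that are within $\Delta$ of optimal in $g_\zeta$. It does not depend on $\zeta_X$. The volume of $S_\Delta(g_\zeta)$ is the integral of $c(\cdot,\zeta_Y)$ over the points that are within $\Delta$ of maximizing $f_{g_{(0,\zeta_Y)}}(x)+\zeta_X\cdot x$. After a change of sign, Lemma 3 gives

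$$
\int\operatorname{vol}(S_\Delta(g_\zeta))^2\,d\zeta_X\le C\Delta^d\int_{\mathcal X} c(x,\zeta_Y)^2\,dx.
$$

For each $x$, Lemma 3 with $\phi=g(x,\cdot)$ and weight one gives $\int c(x,\zeta_Y)^2d\zeta_Y\le C\Delta^d$. Integrating the display over $\zeta_Y$ proves the theorem. ∎

**Lemma 4.** *Let $\rho>0$, $k\in\mathcal K_\rho$, $\epsilon\le\frac12$, and $\Delta\ge\epsilon$. Then*
$$\mathbb E\big[\operatorname{vol}(S_\Delta(u))^2\big]=\tilde O\big((\Delta/\sqrt\rho)^{2d}\big).$$

*Proof.* We first approximate the coordinate functions by band-limited ones. Let $n:=\lceil\log_2(2d/\epsilon)\rceil$, and set

$$
\chi_0(t):=\Big(\frac{\sin(\omega t/2n)}{\omega t/2n}\Big)^2,\qquad\chi:=1-(1-\chi_0)^n,\qquad\psi_i(z):=z_i\prod_{j=1}^{2d}\chi(z_j).
$$

The Fourier transform of $\chi_0$ is supported in $[-\omega/n,\omega/n]$. Hence $\psi_i(z)=\int e^{\mathrm i\nu\cdot z}\hat\psi_i(\nu)\,d\nu$, with $\hat\psi_i$ supported in $[-\omega,\omega]^{2d}$. On $[0,1]$ we have $1-\chi_0\le\frac12$, so $|\psi_i(z)-z_i|\le2d\,2^{-n}\le\epsilon$ on $\Pi$. Also, $0\le\chi(t)\le\min\{1,4n^3/(\omega t)^2\}$, so $\|\hat\psi_i\|_2$ is bounded by a polynomial in $n$.

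For any points $z^{(l)}$ and real weights $c_l$, the Cauchy–Schwarz inequality and the spectral condition give

$$
\Big(\sum_lc_l\psi_i(z^{(l)})\Big)^2\le\frac{\|\hat\psi_i\|_2^2}{\rho}\sum_{l,l'}c_lc_{l'}\,k(z^{(l)},z^{(l')}).
$$

Thus $k(z,z')-s^2\sum_i\psi_i(z)\psi_i(z')$ is positive semidefinite for some $s\le1$ with $1/s=\tilde O(1/\sqrt\rho)$. On an enlarged probability space, take a standard Gaussian vector $Z\in\mathbb R^{2d}$ that is jointly Gaussian with $u$ and has $\operatorname{Cov}(Z_i,u(z))=s\psi_i(z)$. Then $g:=u-s\sum_iZ_i\psi_i$ is continuous and independent of $Z$.

Condition on $g$. If $j\le\|Z\|_1<j+1$, then $\|u-g_{sZ}\|_\infty\le(j+1)\Delta$. By (1), it follows that $S_\Delta(u)\subseteq S_{(2j+3)\Delta}(g_{sZ})$. On this shell, the density of $sZ$ is at most $s^{-2d}e^{-j^2/(4d)}$. Theorem 4 gives

$$
\mathbb E\big[\operatorname{vol}(S_\Delta(u))^2\big]\le C_d\,(\Delta/s)^{2d}\sum_{j\ge0}(2j+3)^{2d}e^{-j^2/(4d)},
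$$

and the series converges. ∎

**Proof of Theorem 5.** By Assumption 1, $u$ is $L$-Lipschitz in the sup norm with probability at least $1-\delta'/2$. There are at most $2\cdot4^{dj^*}$ cells over all phases. By the choice of $n_j$, with probability at least $1-\delta'/2$, every average in phase $j$ is within $\Delta_j/2$ of its mean, for all $j$. On the intersection $\mathcal E$ of these events,
$$|\hat u(I,J)-u(x,y)|\le\Delta_j\quad\text{for all }(x,y)\text{ in an active cell }I\times J\text{ of phase }j.$$

Call $I$ *active* if some cell $I\times J$ is. We claim that, on $\mathcal E$, the following hold in every phase:

1. If $I$ is active, $x\in I$, and $y$ is a best response to $x$, then $y\in J$ for some active cell $I\times J$.
2. Some active $I$ contains a maximin strategy.

Both are true initially. If they hold in phase $j$, then $|\hat f(I)-f_u(x)|\le\Delta_j$ for every $x$ in an active $I$, and $|\hat v-v_u|\le\Delta_j$. Consequently, a cube containing a maximin strategy passes the first test in step 4. A cell $I\times J$ containing a best response to some $x\in I$ passes the second test. Both claims therefore hold in phase $j+1$.

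The same estimates show that the output is $2\Delta_{j^*}$-maximin, so M-Zoom is $\delta$-PAC. They also show that every cell kept in phase $j$ is contained in $S_{4\Delta_j}(u)$.

Let $N_j$ be the number of active cells in phase $j$. We always have $N_j\le4^{dj^*}\le(4L/\epsilon)^{2d}$. On $\mathcal E$, we also have
$$N_{j+1}\le4^{d(j+1)}\operatorname{vol}(S_{4\Delta_j}(u)).$$
For $\rho>0$, Lemma 4 bounds the $L^2$ norm of the right-hand side by $\tilde O((2^j/\sqrt\rho)^d)=\tilde O((\epsilon\sqrt\rho)^{-d})$. The complement of $\mathcal E$ contributes at most $(4L/\epsilon)^{2d}\sqrt{\delta'}=\tilde O(\epsilon^{-d})$ to the $L^2$ norm of $N_{j+1}$. Taking the better of the two bounds on $N_j$, we get, for all $\rho\in[0,1]$,

$$
(\mathbb E N_j^2)^{1/2}=\tilde O\big((\epsilon\max\{\epsilon,\sqrt\rho\})^{-d}\big).
$$

Finally, $T=\sum_jn_jN_j$, where $n_j=\tilde O(1+\lambda/\epsilon^2)$ and there are $\tilde O(1)$ phases. The triangle inequality in $L^2$ completes the proof. ∎
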